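\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\begin{document}
\title{The Exact Regret of Streaming Crowdsourced Data Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
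\maketitle

\begin{abstract}
A stream of binary tasks is classified from the answers of $n$ labellers of unknown reliability, and the truth is never revealed. Bonald and Combes proved that the cumulative regret with respect to an oracle that knows the reliabilities can be kept finite. For a typical crowd their bound is exponential in $n$. We determine the optimal regret of a typical large crowd, with its leading constant, at every horizon $T\gg n$ including $T=\infty$. The regret grows like $n\log(T/n)$ and then freezes at a value proportional to $nH$, where $H$ is the entropy of the answers to one task. This value is of order $n^2$ when every labeller answers every task. It is of order $n\log n$ when each task receives a bounded number of answers on average, a regime that had been left open. The lower bound applies to all algorithms and holds with high probability over the crowd. It is attained by a one-pass algorithm that stores $O(n)$ numbers and takes constant amortized time per label. We also obtain the exact factor by which the regret would fall if the truth were revealed after each task.
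\end{abstract}

{\bf Keywords:} Crowdsourcing; streaming algorithms; regret; lower bounds; Fisher information.

\section{Introduction}

A crowdsourcing platform gives each task to a few labellers and merges their answers into one decision. If their error probabilities were known, the best decision would be a weighted majority vote. In practice the weights have to be learnt from the answers themselves while the tasks are being classified. The price of this learning is the {\it cumulative regret}: the expected number of errors made in excess of an oracle that knows the weights.

Bonald and Combes \cite{BC16} showed that this price can be finite over an infinite stream, even for an algorithm that stores only $O(n)$ numbers for $n$ labellers. Their result does not say how large the price is. The bound depends on the smallest nonzero margin of the weighted vote, which makes it at least of order $4^n/n$ for a generic crowd. It has no matching lower bound, so it does not tell whether more memory, or access to the truth, would help. The sparse regime, in which the number of answers per task does not grow with $n$, is left there as an open problem. This is the regime of five of the six datasets in \cite{BC16}.

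In this paper we answer these questions for crowds whose members are drawn independently from a population, scaled so that the oracle has a non-vanishing error rate. Let $d$ be the mean number of answers per task. When $d\to\infty$, the optimal regret over $T\gg n$ tasks is equivalent to
$$
\frac{\kappa n}{2}\,\min\Big(\log\frac Tn,\ 2H\Big),
$$
where $H$ is, up to a bounded term, the entropy of the answers to one task. When $d$ is fixed, it is equivalent to
$$
\frac n2\sum_{k\ge1}\kappa_k\min\Big(\log\frac Tn,\ 2k\log n\Big).
$$
The constants $\kappa$ and $\kappa_k$ are explicit. In the second case the regret freezes in stages: tasks with $k$ answers stop contributing after about $n^{2k+1}$ tasks.

These formulas describe almost every crowd, in the following sense. The probability of drawing a crowd on which a given algorithm beats them by a fixed percentage tends to zero. This is so even if the algorithm stores all labels and knows the law of the population. Conversely, we give a streaming algorithm that does not know this law and attains them with probability tending to one. So the streaming constraint costs nothing to first order. The absence of ground truth costs a constant factor, which we compute.

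Section \ref{sec:rel} reviews earlier work. Section \ref{sec:model} presents the model and the algorithm, and Section \ref{sec:perf} states the main results. Section \ref{sec:truth} treats the case where the truth is revealed, and Section \ref{sec:conc} concludes. The main proofs are in the Appendix.

\section{Related Work}\label{sec:rel}

The model goes back to Dawid and Skene \cite{DS79}, and the optimal weights to \cite{N82,SG84}. Most of the theory concerns a batch of tasks held in memory. Karger, Oh and Shah \cite{KOS11} study sparse assignments. Zhang et al.~\cite{ZCZJ14} split the labellers into three groups, form a moment estimator and refine it by expectation-maximization (EM). Gao, Lu and Zhou \cite{GLZ16} find the exact exponent of the optimal error rate. Berend and Kontorovich \cite{BK14} and Ma et al.~\cite{MOSS19} bound the error of votes with estimated weights. These works control the error rate, or show that it approaches that of the oracle. They do not determine the accumulated difference between the two.

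The closest work is \cite{BC16}, from which we take the model, the notion of regret and the use of agreement rates. The triangular estimator of the same authors \cite{BC17} is minimax optimal for estimating reliabilities and uses $O(n^2)$ memory. Online versions of EM appear in \cite{WAKA13,ZXY15}. We know of no published lower bound on the regret of \cite{BC16}, nor of an infinite-horizon upper bound polynomial in $n$ for generic crowds.

For continuous features in fixed dimension, it is classical that the excess error of a plug-in rule is of order $1/t$, with a constant given by the Fisher information, for labelled or unlabelled data \cite{E75,ON78,CC96}. The role of the probability of small margins is also well understood \cite{AT07}. Under logarithmic loss, a regret of $\frac12\log T$ per parameter is unavoidable for most parameters \cite{R84}. Here the dimension grows and the features are discrete, and it is discreteness that stops the logarithmic growth. We count nearly tied votes by first and second moments, as is done for random number partitioning \cite{KKLO86,BCP01}.

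Our algorithm follows Le Cam's principle of correcting a rough estimate by one step based on the score \cite[Section 5.7]{vdV98}; see \cite{vdLL14} for an online form. Our lower bound starts from the integration by parts behind the van Trees inequality \cite{GL95}. A version of that inequality for priors that do not vanish at the boundary is given in \cite{Y26}. To pass from an average bound to one that holds for most crowds, we use the integrated Bochner formula, a standard tool for diffusion operators \cite{BGL14}.

\section{Model and Algorithm}\label{sec:model}

\subsection{Model}

There are $n\ge3$ labellers. The truths $G(1),G(2),\ldots$ of the tasks are independent uniform signs. Labeller $i$ answers each task with probability $\alpha\in(0,1]$, and each of her answers is wrong with probability $p_i\in(0,1)$. All these events are independent. Her output on task $t$ is $X_i(t)\in\{-1,0,1\}$, where $0$ stands for no answer. We write $(G,X)$ for a generic task and set
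$$
d=\alpha n,\qquad \theta_i=1-2p_i=\tanh h_i,\qquad W=h\cdot X .
$$
We call $h\in\RR^n$ the {\it crowd}, and we assume $d\ge1$. The symbols $\PP$, $\EE$ and the $L^p$ norm $\|\cdot\|_p$ refer to a fixed crowd.

For $x\in\{-1,0,1\}^n$, let $|x|$ be the number of nonzero entries and let $\nu(x)=1+|x|/d$. The law of $X$ is
\begin{equation}\label{eq:law}
P_h(x)=Q_{|x|}\,\frac{\cosh(h\cdot x)}{\prod_i\cosh(h_ix_i)},\qquad Q_k=(\alpha/2)^k(1-\alpha)^{n-k}.
\end{equation}
We define
$$
H=\EE\log\frac1{Q_{|X|}}=n\Big(\alpha\log\frac2\alpha+(1-\alpha)\log\frac1{1-\alpha}\Big).
$$
Thus $H=n\log2$ for $\alpha=1$, and $H\sim d\log n$ for fixed $d$.

\subsection{Weighted majority vote}

By Bayes' formula, $\EE[G\mid X]=\tanh W$, so the oracle outputs the sign of $W$. An {\it algorithm} uses $X(1),\ldots,X(t)$, and possibly independent randomness, to choose a rule $g_t:\{-1,0,1\}^n\to\{-1,1\}$ that it applies to task $t+1$. Its error probability on that task exceeds that of the oracle by
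\begin{equation}\label{eq:regret}
r(t)=\EE\sum_xP_h(x)\,|\tanh(h\cdot x)|\,\indic\{g_t(x)\,h\cdot x<0\}.
\end{equation}
The cumulative regret is $R(T)=\sum_{0\le t<T}r(t)$, for $T\le\infty$. It is a function of the crowd.

\subsection{Crowds}

Split the labellers into the three residue classes $\cC_0,\cC_1,\cC_2$ modulo 3, and let
$$
S_l=\frac1{\sqrt d}\sum_{i\in\cC_l}X_i,\qquad \sigma_l=\EE[GS_l]=\frac{\sqrt d}n\sum_{i\in\cC_l}\theta_i .
$$
Our algorithm is given $\alpha$ and two constants $b,B>0$ such that the following holds.

\begin{assumption}\label{a:fixed}
We have $|h_i|\le B/\sqrt d$ for all $i$, and $\sigma_l\ge b$ for all $l$.
\end{assumption}

The second condition says that each group is better than random on average. Individual labellers may be useless or worse than random. For fixed $d$, the first condition only keeps $p_i$ away from $0$ and $1$. For $d\to\infty$, the scale $1/\sqrt d$ is the one at which the error rate of the oracle tends neither to $0$ nor to $\frac12$.

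No positive lower bound can hold for every crowd, since an algorithm may guess $h$. We therefore draw the crowd at random, once and for all, and let $n\to\infty$.

\begin{assumption}\label{a:random}
We have $h_i=U_i/\sqrt d$, where the $U_i$ are independent copies of a variable $U$ with a fixed bounded density $\pi$ supported in $[-B,B]$. There is a finite set $\cD$ such that, on each component of $\RR\setminus\cD$, $\pi$ is either zero, or positive and of class $C^2$. One of the following holds:
\begin{itemize}
\item {\bf Sparse regime:} $d$ is fixed, $0\notin\cD$ and $\sqrt d\,\bE\tanh(U/\sqrt d)>3b$.
\item {\bf Dense regime:} $d\to\infty$ at any rate, with $d\le n$, and $\bE U>3b$.
\end{itemize}
\end{assumption}

Here and below, $\bP$ and $\bE$ include the randomness of the crowd. Under Assumption \ref{a:random}, Assumption \ref{a:fixed} holds with probability tending to one, by the law of large numbers.

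\subsection{Corrected agreement algorithm}

\subsubsection*{Pilot estimate}

Group indices are taken modulo 3. For $i\in\cC_l$, consider the agreements
$$
a_i=\frac1\alpha\EE[X_iS_{l+1}]=\theta_i\sigma_{l+1},\qquad c_l=\EE[S_lS_{l+1}]=\sigma_l\sigma_{l+1}.
$$
They determine the crowd through
\begin{equation}\label{eq:pilot}
\theta_i=a_i\sqrt{c_{l+2}/(c_lc_{l+1})}.
\end{equation}
We keep the running sums that define the empirical means $\hat a_i$ and $\hat c_l$. The pilot $\tilde\theta_i=\tanh\tilde h_i$ is initially zero and is refreshed after tasks $n,2n,4n,\ldots$. To refresh it, we project each $\hat c_l$ on $[b^2/2,2B^2]$, evaluate \eqref{eq:pilot} at the empirical values, and project the result on $[-\tanh(2B/\sqrt d),\tanh(2B/\sqrt d)]$.

\subsubsection*{Correction}

The opinion of the other labellers on a task is $m_i=\tanh(W-h_iX_i)=\EE[G\mid (X_k)_{k\ne i}]$. Given their outputs, an answer of labeller $i$ has mean $\theta_im_i$ and variance $1/\omega_i$, where $\omega_i=1/(1-\theta_i^2m_i^2)$. This suggests a weighted regression of $X_i$ on $m_i$. When task $s$ arrives, we use the current pilot to compute
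$$
\tilde m_i(s)=\tanh\Big(\sum_{k\ne i}\tilde h_kX_k(s)\Big),\qquad \tilde\omega_i(s)=\frac1{1-\tilde\theta_i^2\tilde m_i(s)^2},
$$
and we update the sums in
$$
A_i(t)=\frac1{\alpha t}\sum_{s\le t}\tilde\omega_i(s)\tilde m_i(s)X_i(s),\qquad
D_i(t)=\frac1{\alpha t}\sum_{s\le t}\tilde\omega_i(s)\tilde m_i(s)^2X_i(s)^2 .
$$
Past terms are never recomputed.

\subsubsection*{Algorithm}

Let $\tanh\hat h_i(t)$ be the projection of $A_i(t)/D_i(t)$ on $[-\tanh 2B,\tanh 2B]$, with $0/0=0$ and $\hat h(0)=0$. Task $t+1$ is classified by the sign of $\hat h(t)\cdot X(t+1)$, ties being broken arbitrarily. We call this the corrected agreement (CA) algorithm. It uses neither $\pi$ nor the horizon.

\section{Performance guarantees}\label{sec:perf}

Throughout, $\delta_t=\min(1,\sqrt{n/t})$, and we write $\delta$ for $\delta_t$. For $t\ge n$ we have $1/(\alpha t)=\delta^2/d$. In statements about a fixed crowd, $c$ and $C$ are positive constants that depend only on $b$, $B$ and the order of the moment considered. A constant $C_d$ may also depend on $d$.

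\subsection{Accuracy of the estimation}

Decisions depend on the estimate through the error $\Delta_t(x)=(\hat h(t)-h)\cdot x$ on the margin of a vote. The score $\psi=\nabla_h\log P_h$ has coordinates
$$
\psi_i(x)=x_i\tanh(h\cdot x)-\theta_ix_i^2 .
$$
Let $J_i=\EE[\psi_i(X)^2]/\alpha$ be the Fisher information on $h_i$ per answer of labeller $i$. For $u\in\RR^n$, let
$$
Z_t(u)=\frac\delta d\sum_{s\le t}u\cdot\psi(X(s)).
$$

\begin{theorem}\label{th:acc}
Under Assumption \ref{a:fixed}, for each $t\ge n$ there is an event $\Omega_t$, determined by the first $t$ tasks, such that $\PP(\Omega_t^c)\le C\delta^4$ and the following holds. For all $x$, with $u_i=x_i/J_i$,
\begin{align}
\|\Delta_t(x)\indic_{\Omega_t}\|_4&\le C\nu(x)(1+|h\cdot x|)\,\delta,\label{eq:acc1}\\
\big\|\big(\Delta_t(x)/\delta-Z_t(u)\big)\indic_{\Omega_t}\big\|_1&\le\nu(x)\min\Big\{C\big(\sqrt\delta+d^{-1/2}+|h\cdot x|\big),\ C_d\big(\sqrt\delta+n^{-1/2}\big)\Big\}.\label{eq:acc2}
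\end{align}
\end{theorem}

The proof is in Appendix \ref{app:acc}. The first inequality already gives a finite regret for each crowd. The bound involves the mean inverse margin, where that of \cite{BC16} involves the inverse square of the smallest margin.

\begin{corollary}\label{cor:finite}
Under Assumption \ref{a:fixed}, CA satisfies $R(\infty)\le Cn\big(1+\EE\big[\nu(X)^2/|W|;\,W\ne0\big]\big)$.
\end{corollary}
\bp
Let $\Pi_t(x)=\PP\big(\Omega_t,\ {\rm sign}(h\cdot x)\Delta_t(x)\le-|h\cdot x|\big)$. By \eqref{eq:acc1} and Markov's inequality, $\Pi_t(x)\le C\nu(x)^4\delta^4$ when $|h\cdot x|>1$, and
\begin{equation}\label{eq:tail}
\Pi_t(x)\le\min\big(1,\ C\nu(x)^4\delta^4/(h\cdot x)^4\big)\qquad\text{when }0<|h\cdot x|\le1.
\end{equation}
Since $\nu(X)$ has bounded moments, \eqref{eq:regret} gives, for $t\ge n$,
\begin{equation}\label{eq:rt}
r(t)\le C\delta^4+\EE\big[|W|\,\Pi_t(X);\ 0<|W|\le1\big].
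\end{equation}
Now sum over $t$, using $\sum_{t\ge1}\min(1,y^2/t^2)\le3y$ for $y>0$.
\ep

\subsection{Complexity}

CA stores four real numbers per labeller and $O(1)$ others. A task changes only the entries of the labellers who answer it, and only their weights are needed to classify it. If it is given as a list of answers, it therefore takes $O(1+|X(t)|)$ operations. A refresh takes $O(n)$ operations and occurs at most once every $n$ tasks. As in \cite{BC16}, we count real numbers and operations on them.

\subsection{Regret}

We first define the constants. Let $\eta$ denote a standard normal variable.

In the dense regime, let $\mu=\bE U^2$. Given $G=1$, the margin $W$ is asymptotically normal with mean and variance $\mu$. Set
\begin{equation}\label{eq:dense}
f_0=\frac{e^{-\mu/2}}{\sqrt{2\pi\mu}},\qquad j=\bE\tanh^2(\mu+\sqrt\mu\,\eta),\qquad\kappa=\frac{f_0}j,\qquad
R^\star(T)=\frac{\kappa n}2\min\Big(\log\frac Tn,\,2H\Big).
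\end{equation}
Here $f_0$ is the density of this normal law at zero. We regard $j$ as a constant function on $\RR$.

In the sparse regime, let $\rho(y)=\frac12\big(1+\tanh(y/\sqrt d)\big)\big(\pi(y)+\pi(-y)\big)$. This is the density of $U_iX_i$ given $G=1$ and $X_i\ne0$. Let $\sqrt d\,W_\infty$ be the sum of a Poisson$(d)$ number of independent variables with density $\rho$. Set
$$
j(y)=(1-\theta^2)^2\,\bE\frac{\tanh^2W_\infty}{1-\theta^2\tanh^2W_\infty},\qquad\text{where }\theta=\tanh(y/\sqrt d),
$$
and, with $*$ denoting convolution and $\rho^{*0}$ the unit mass at zero,
\begin{equation}\label{eq:sparse}
\kappa_k=\frac{e^{-d}d^{k-1/2}}{(k-1)!}\Big(\frac\rho j*\rho^{*(k-1)}\Big)(0),\qquad
R^\star(T)=\frac n2\sum_{k\ge1}\kappa_k\min\Big(\log\frac Tn,\,2k\log n\Big).
\end{equation}
Note that $\kappa_2>0$ and $\sum_kk\kappa_k<\infty$.

In the next two theorems, Assumption \ref{a:random} holds and $T=T_n\le\infty$ is any sequence of horizons with $T/n\to\infty$. They are proved in Appendices \ref{app:low} and \ref{app:up}.

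\begin{theorem}\label{th:low}
For any algorithm, which may depend on $n$, $\alpha$, $\pi$ and $T$, and any $\epsilon>0$,
$$
\bP\big(R(T)\ge(1-\epsilon)R^\star(T)\big)\to1 .
$$
\end{theorem}

\begin{theorem}\label{th:up}
For the CA algorithm, $R(T)/R^\star(T)\to1$ in probability.
\end{theorem}

\begin{corollary}
The optimal regret over an infinite stream is equivalent to $\kappa nH$ in the dense regime, hence to $\kappa n^2\log2$ for $\alpha=1$. It is equivalent to $\big(\sum_kk\kappa_k\big)\,n\log n$ in the sparse regime.
\end{corollary}

For comparison, Theorem 2 of \cite{BC16} bounds the regret by a quantity at least of order $n/\min(h\cdot x)^2$, the minimum being over all $x$ with $h\cdot x\ne0$. Under Assumption \ref{a:random}, the $2^n$ subset sums of the $h_i$ are almost surely distinct and lie in an interval of length $Bn$. Two of them are within $Bn/(2^n-1)$ of each other, so that bound is at least of order $4^n/n$.

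The formulas can be read as follows. After $t$ tasks, margins are known up to an error of order $\delta$. A fraction of order $\delta$ of the votes have a margin this small, and a wrong decision on one of them costs about $\delta$. So $r(t)$ is of order $\delta^2=n/t$. In the dense regime, however, only about $e^H$ answer vectors occur in practice, and their smallest margin is about $e^{-H}$. Once $\delta$ is below this value, no close vote remains. In the sparse regime the same happens separately for each $k$, with about $n^k$ answer vectors.

\section{Value of the Ground Truth}\label{sec:truth}

Suppose now that $G(t)$ is revealed after the decision on task $t$. Then CA can be run with $\tilde m_i(s)=G(s)$ and $\tilde\omega_i(s)=1$, which amounts to counting the errors of each labeller.

\begin{theorem}\label{th:truth}
In this setting, Theorems \ref{th:low} and \ref{th:up} hold with $j$ replaced by $1$ in \eqref{eq:dense}, and with $j(y)$ replaced by $1-\tanh^2(y/\sqrt d)$ in \eqref{eq:sparse}.
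\end{theorem}

The proof is in Appendix \ref{app:truth}. In the dense regime, never seeing the truth thus multiplies the optimal regret by exactly $1/\bE\tanh^2(\mu+\sqrt\mu\,\eta)$ in the limit, at every horizon $T\gg n$. This factor depends on the population only through the limiting error rate $\bP(\eta>\sqrt\mu)$ of the oracle. It is about $1.8$ when that rate is $16\%$ ($\mu=1$), and it tends to $1$ as that rate tends to $0$.

\section{Conclusion}\label{sec:conc}

For a typical large crowd, the total cost of not knowing the labellers is proportional to their number times the entropy of a task. We have computed the constant, described the approach to this limit, and shown that one pass with linear memory attains it.

The results are asymptotic in $n$ and concern binary labels with one error probability per labeller. It would be interesting to find the corresponding law for general confusion matrices, and for platforms that choose who answers each task and can thus avoid close votes.

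\newpage
\appendix

\section{Proof of Theorem \ref{th:acc}}\label{app:acc}

\subsection{Outline}

We first study the score and the pilot. We then bound the effect of the pilot error on the mean and on the fluctuations of the regression. Finally, we linearize the ratio $A_i/D_i$. An even function of $X$ has the same law given $G=1$ as unconditionally. For such functions we freely condition on $G=1$, which makes the $X_i$ independent with means $\alpha\theta_i$.

\subsection{Intermediate results}

We use two classical facts.

\begin{fact}[Rosenthal's inequality \cite{HH80}]\label{f:ros}
Let $Y_s$ be martingale differences, let $\EE_s$ be the expectation given the past before time $s$, and let $p\ge2$. Then $\|\sum_sY_s\|_p\le C\|\sum_s\EE_sY_s^2\|_{p/2}^{1/2}+C(\sum_s\EE|Y_s|^p)^{1/p}$.
\end{fact}

In particular, if $t\ge n$ and $Y_s$ is adapted with $\EE_sY_s^2+\EE_s|Y_s|^p\le C\alpha$, then, as $\alpha t\ge1$,
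\begin{equation}\label{eq:ros}
\Big\|\frac1{\alpha t}\sum_{s\le t}(Y_s-\EE_sY_s)\Big\|_p\le\frac{C\delta}{\sqrt d}.
\end{equation}

The Wasserstein distance between two laws is the largest difference between their integrals of a 1-Lipschitz function.

\begin{fact}[\cite{CGS11}]\label{f:clt}
Let $Y_s$ be independent and centered, with $\sum_s\EE Y_s^2=\sigma^2>0$. The Wasserstein distance between $\sum_sY_s$ and $\sigma\eta$ is at most $C\sum_s\EE|Y_s|^3/\sigma^2$.
\end{fact}

This distance is also at most $2\sigma$, and $\sum_s\EE|Y_s|^3\le\sigma(\sum_s\EE Y_s^4)^{1/2}$. Hence it is at most $C(\sum_s\EE Y_s^4)^{1/4}$, whatever the value of $\sigma\ge0$.

Let $I$ be the set of labellers who answer the task $X$, and let $\|\cdot\|_{p|I}$ be the $L^p$ norm given $I$. Given $I$ and $G$, the answers are independent signs with means $O(d^{-1/2})$. By the Hoeffding and Cauchy--Schwarz inequalities, for any deterministic $v$,
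\begin{equation}\label{eq:lin}
\|v\cdot X\|_{p|I}\le C\Big(\nu(X)\sum_{i\in I}v_i^2\Big)^{1/2}.
\end{equation}
The moments of $\nu(X)$ are bounded, also conditionally on one or two given labellers answering. By \eqref{eq:lin}, the same holds for $S_l$. For a fixed $x$, let $M=\sum_ix_i^2X_i^2$. Then $M/\sqrt d\le\sqrt{M\nu(X)}$ and
\begin{equation}\label{eq:M}
\EE[M\nu(X)^p]\le C\alpha d\,\nu(x),\qquad\EE[M^2\nu(X)^p]\le C(\alpha|x|+\alpha^2|x|^2)\le C\alpha d^2\nu(x)^2 .
\end{equation}

Let $K_i=\EE[\omega_im_i^2]$. We add an index $0$ by setting $m_0=\tanh W$, $\tilde m_0=\tanh(\tilde h\cdot X)$ and $\omega_0=\tilde\omega_0=1$. For $i\ge1$, the addition formula for $\tanh$ gives
\begin{equation}\label{eq:zeta}
\psi_i=(1-\theta_i^2)\zeta_i,\quad\text{where }\zeta_i=\omega_im_i(X_i-\theta_im_iX_i^2),\qquad\text{and so}\quad J_i=(1-\theta_i^2)^2K_i .
\end{equation}

\begin{lemma}\label{l:score}
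(i) We have $c\le K_i\le C$ for $i\ge0$, and $|K_i-K_0|+|J_i-K_0|\le C/d$ for $i\ge1$.

(ii) Let $t\ge n$ and $|u_i|\le C|x_i|$ for all $i$. Then $\|Z_t(u)\|_4\le C\nu(x)$. The Wasserstein distance between $Z_t(u)$ and the centered normal law of variance $d^{-1}\sum_iu_i^2J_i$ is at most
$$
C\nu(x)\big(\sqrt\delta+n^{-1/4}\big)+C|u\cdot h|/\sqrt n .
$$
\end{lemma}
\bp
(i) If $i\notin\cC_l$, then $b\le\EE[GS_l]=\EE[m_iS_l]\le C\sqrt{K_i}$. Next, $\omega_i=1+O(1/d)$. A second-order expansion in $h_iX_i$, given $G=1$, shows that $\EE m_0^2-\EE m_i^2=O(|h_i\theta_i|+h_i^2)=O(1/d)$.

(ii) By \eqref{eq:lin}, $\|u\cdot\psi\|_{4|I}\le C\sqrt{M\nu(X)}$. By \eqref{eq:M}, the variances of the $t$ summands of $Z_t(u)$ add up to at most $C\nu(x)$, and their fourth moments to at most $C\nu(x)^2\delta^2$. Fact \ref{f:ros} gives the first claim. Fact \ref{f:clt} shows that $Z_t(u)$ is within $C\nu(x)\sqrt\delta$ of the normal law with the same variance, which is $\EE(u\cdot\psi)^2/(\alpha d)$.

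To compute this variance, let $f=1-\tanh^2$. For $i\ne k$, we have $\EE[\psi_i\psi_k]=-\EE[\partial_k\psi_i]=-\EE[X_iX_kf(W)]$. Condition on $G=1$ and $X_iX_k\ne0$, and expand $f$ to second order in $h_iX_i+h_kX_k$. This gives
$$
\EE[X_iX_kf(W)]=\alpha^2\Big(h_ih_k\,\EE(f+2f'+f'')(W)+O(d^{-3/2})\Big).
$$
Since $\alpha/d=1/n$ and $d\le n$,
$$
\frac{\EE(u\cdot\psi)^2}{\alpha d}=\frac1d\sum_iu_i^2J_i+O\Big(\frac{(u\cdot h)^2}n+\frac{\nu(x)^2}{\sqrt n}\Big).
$$
Finally, the distance between two centered normal laws is at most the square root of the difference of their variances.
\ep

Let $e(s)=\tilde h-h$ be the error of the pilot in force when task $s$ arrives. It is independent of that task, and $|e_i(s)|\le3B/\sqrt d$.

\begin{lemma}\label{l:pilot}
We have $\|e_i(s)\|_p\le C\delta_s/\sqrt d$. If $v$ is deterministic and $|v_i|\le1/n$ for all $i$, then $\|v\cdot e(s)\|_1\le C_d(\delta_s^2+s^{-1/2})$.
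\end{lemma}
\bp
For $s\le n$ we have $\delta_s=1$ and both claims are clear. Otherwise the pilot uses at least $\max(n,s/2)$ tasks. Then $\|\hat a_i-a_i\|_p\le C\delta_s/\sqrt d$ by \eqref{eq:ros}, and $\|\hat c_l-c_l\|_p\le Cs^{-1/2}\le C\delta_s/\sqrt d$. Owing to the projections, $|e_i|\le C(|\hat a_i-a_i|+\sum_l|\hat c_l-c_l|)$. This proves the first claim.

As a function of $(\hat a_i,\hat c)$, the pilot $\tilde h_i$ is bounded. It has bounded second derivatives on a ball around $(a_i,c)$ whose radius depends only on $b,B,d$. So $e_i$ is a linear form in $(\hat a_i-a_i,\hat c-c)$ with bounded deterministic coefficients, plus a remainder of $L^1$ norm at most $C_d\delta_s^2$. As $|v_i|/\alpha\le1$, the linear part of $v\cdot e$ is a centered empirical mean of independent variables bounded by $C_d|X|^2$. Its $L^2$ norm is at most $C_ds^{-1/2}$.
\ep

Applying \eqref{eq:lin} given the past, and then Lemma \ref{l:pilot}, we get for $X=X(s)$ and $e=e(s)$
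\begin{equation}\label{eq:eX}
\|e\cdot X\|_{p|I}\le C\nu(X)\delta_s .
\end{equation}
We shall also use, for $t\ge n$,
\begin{equation}\label{eq:sums}
\frac1t\sum_{s\le t}\delta_s\le2\delta,\qquad\frac1t\sum_{s\le t}\delta_s^2\le C\delta^{3/2},\qquad\sum_{s\ge1}\delta_s^4\le2n,\qquad\frac1t\sum_{s\le t}s^{-1/2}\le\frac{2\delta}{\sqrt n}.
\end{equation}

For $0\le i\le n$, define
$$
\beta_i=\frac1t\sum_{s\le t}\EE_s[\tilde\omega_i\tilde m_i(m_i-\tilde m_i)],\qquad
\gamma_i=\frac1t\sum_{s\le t}\EE_s[\tilde\omega_i\tilde m_i^2-\omega_im_i^2],
$$
where the $s$-th terms are evaluated on task $s$.

\begin{lemma}\label{l:bias}
For $t\ge n$ and $i\ge1$,
$$
\|\beta_0\|_p+\|\gamma_0\|_p\le C\delta,\qquad\|\beta_i-\beta_0\|_p+\|\gamma_i-\gamma_0\|_p\le\frac{C\delta}d,\qquad\|\beta_i\|_1\le C_d\,\delta\big(\sqrt\delta+n^{-1/2}\big).
$$
\end{lemma}
\bp
We bound the $s$-th terms and average them with \eqref{eq:sums}. The first claim follows from $|\tilde m_0-m_0|\le|e\cdot X|$ and \eqref{eq:eX}.

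For the second, let $w=W-h_iX_i$ and $y=e\cdot X-e_iX_i$, so that $\|y\|_p\le C\delta_s$. Replacing $\tilde\omega_i$ and $\omega_i$ by $1$ changes the $s$-th terms by at most
\begin{equation}\label{eq:cost}
C\big(\EE_s|y|/d+|e_i|/\sqrt d\big).
\end{equation}
For $\beta_i$ this is because $\tilde\omega_i-1=O(1/d)$. For $\gamma_i$ it is because the partial derivatives of $\theta^2m^4/(1-\theta^2m^2)$ in $m$ and $\theta$ are $O(1/d)$ and $O(d^{-1/2})$. After this replacement, the difference between indices $0$ and $i$ is
$$
\EE_s\big[\Xi(w+h_iX_i,\,y+e_iX_i)-\Xi(w,y)\big],
$$
where $\Xi(w,y)$ is $\tanh(w+y)(\tanh w-\tanh(w+y))$ or $\tanh^2(w+y)-\tanh^2w$. In both cases $\Xi$ has bounded derivatives and $\Xi(\cdot,0)=0$, so $\partial_w\Xi$ and $\partial_w^2\Xi$ are $O(|y|)$. Expand to second order, given $G=1$. Since $X_i$ is independent of $(w,y)$, the first-order term is $O(|\theta_i|(|h_i|\EE_s|y|+|e_i|))$. The remainder is $O(h_i^2\EE_s|y|+|h_ie_i|+e_i^2)$. Both are bounded by \eqref{eq:cost}, whose $L^p$ norm is at most $C\delta_s/d$.

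For the third claim, write $\tilde\omega_i\tilde m_i(m_i-\tilde m_i)=-\omega_im_i(1-m_i^2)y+O(y^2+e_i^2)$. The conditional mean of the first term is $v\cdot e$, where $v$ is deterministic and $|v_k|\le C\alpha=Cd/n$. Lemma \ref{l:pilot} applies.
\ep

Let $\tilde\zeta_i=\tilde\omega_i\tilde m_i(X_i-\theta_i\tilde m_iX_i^2)$ and
$$
N_i=A_i(t)-\theta_iD_i(t)=\frac1{\alpha t}\sum_{s\le t}\tilde\zeta_i(s).
$$
Given the other outputs, $X_i$ has mean $\alpha\theta_im_i$ and $X_i^2$ has mean $\alpha$. Hence $(\alpha t)^{-1}\sum_{s\le t}\EE_s\tilde\zeta_i(s)=\theta_i\beta_i$.

\begin{lemma}\label{l:mart}
If $t\ge n$ and $v$ is deterministic with $|v_i|\le C|x_i|$, then
$$
\Big\|v\cdot N-\sum_iv_i\theta_i\beta_i-\frac1{\alpha t}\sum_{s\le t}v\cdot\zeta(s)\Big\|_4\le C\nu(x)\delta^{3/2}.
$$
\end{lemma}
\bp
The variable in question is $(\alpha t)^{-1}\sum_s(Y_s-\EE_sY_s)$, where $Y_s=v\cdot(\tilde\zeta(s)-\zeta(s))$. Define
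$$
f(w,y,y')=\frac{m(1-m\tanh y')}{1-m^2\tanh^2y},\qquad m=\tanh(w-y).
$$
When $X_i\ne0$, we have $\tilde\zeta_i=f(X_i\,\tilde h\cdot X,\tilde h_i,h_i)$ and $\zeta_i=f(X_iW,h_i,h_i)$. The derivatives of $f$ are bounded on $\RR\times[-2B,2B]^2$, and $f(w,0,0)=\tanh w$. Therefore
$$
\tilde\zeta_i-\zeta_i=X_i(\tilde m_0-m_0)+X_i^2\,O\big(|e_i|+|e\cdot X|/\sqrt d\big),
$$
so that
$$
|Y_s|\le C|e\cdot X|\big(|v\cdot X|+M/\sqrt d\big)+C\sum_ix_i^2X_i^2|e_i| .
$$
By \eqref{eq:lin}, \eqref{eq:eX} and Lemma \ref{l:pilot}, $\|Y_s\|_{4|I}\le C\delta_s\nu(X)^{3/2}\sqrt M$. Since $I$ is independent of the past, Minkowski's inequality and \eqref{eq:M} give
$$
\|\EE_sY_s^2\|_2\le\EE\|Y_s\|_{4|I}^2\le C\delta_s^2\alpha d\,\nu(x),\qquad\EE Y_s^4\le C\delta_s^4\alpha d^2\nu(x)^2 .
$$
By Fact \ref{f:ros} and \eqref{eq:sums}, the norm in the statement is at most $C\sqrt{\nu(x)}\,(\delta^{7/4}+\delta^2d^{-1/4})$.
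\ep

\subsection{Proof}

Let $\Omega_t=\{|\gamma_0|\le\frac12\min_{i\ge0}K_i\}$. By Lemmas \ref{l:score} and \ref{l:bias}, $\PP(\Omega_t^c)\le C\delta^4$. By \eqref{eq:ros} and Lemma \ref{l:bias},
$$
\|N_i\|_8+\|D_i-K_i-\gamma_0\|_8\le C\delta/\sqrt d .
$$
The estimate $\hat h_i$ is bounded. On $\Omega_t$, it equals ${\rm artanh}(\theta_i+N_i/D_i)$ whenever $(N_i,D_i)$ is within a fixed distance of $(0,K_i+\gamma_0)$. Hence, everywhere on $\Omega_t$,
$$
\hat h_i-h_i=\frac{N_i}{(1-\theta_i^2)(K_i+\gamma_0)}+O\big(N_i^2+(D_i-K_i-\gamma_0)^2\big).
$$
Let $\Gamma=K_0/(K_0+\gamma_0)$. On $\Omega_t$ we have $|\Gamma|\le2$, $|\Gamma-1|\le C|\gamma_0|$ and $K_i/(K_i+\gamma_0)=\Gamma+O(|\gamma_0|/d)$. Let $v_i=x_i/((1-\theta_i^2)K_i)$, so that $v\cdot\zeta=u\cdot\psi$ by \eqref{eq:zeta}. Multiplying the last display by $x_i$ and summing, we find that $\Delta_t(x)$ equals $\Gamma\,v\cdot N$ on $\Omega_t$, up to a term of $L^4$ norm at most $C\nu(x)\delta^2$. By Lemma \ref{l:mart},
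$$
\Big\|\Big(\Delta_t(x)-\Gamma\delta Z_t(u)-\Gamma\sum_iv_i\theta_i\beta_i\Big)\indic_{\Omega_t}\Big\|_4\le C\nu(x)\delta^{3/2}.
$$
Lemma \ref{l:score}(i) gives $\sum_iv_i\theta_i=h\cdot x/K_0+O(\nu(x)/\sqrt d)$. So by Lemma \ref{l:bias},
$$
\Big\|\sum_iv_i\theta_i\beta_i\Big\|_4\le C\delta\Big(|h\cdot x|+\frac{\nu(x)}{\sqrt d}\Big),\qquad
\Big\|\sum_iv_i\theta_i\beta_i\Big\|_1\le C_d\,\nu(x)\delta\big(\sqrt\delta+n^{-1/2}\big).
$$
Together with $\|Z_t(u)\|_4\le C\nu(x)$ and $\|(\Gamma-1)\indic_{\Omega_t}\|_2\le C\delta$, this proves \eqref{eq:acc1} and \eqref{eq:acc2}.

\section{Close Votes in a Random Crowd}\label{app:ties}

From now on Assumption \ref{a:random} holds. Constants may depend on $\pi$, and on $d$ in the sparse regime. Let $X,X'$ be two tasks answered by the same crowd, with margins $W,W'$. All the quantities to be estimated are even in $X$ and in $X'$, so in this appendix we condition on both truths being $1$. The triples $(U_i,X_i,X_i')$ are then i.i.d. Given $X$, or given $(X,X')$, the $U_i$ are independent. Their conditional densities are at most twelve in number and lie between $c\pi$ and $C\pi$.

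\begin{lemma}\label{l:J}
We have $\max_i|J_i-j(U_i)|\to0$ in probability.
\end{lemma}
\bp
In the dense regime, $J_i=\EE\tanh^2W+O(1/d)$. Along any sequence of crowds with $n^{-1}\sum_iU_i^2\to\mu$, the margin $W$ is a sum of independent terms bounded by $B/\sqrt d$, and its mean and variance tend to $\mu$. The central limit theorem applies.

In the sparse regime, $K_i=\EE f_{\theta_i}(W)+O(1/n)$, where $f_\theta=\tanh^2/(1-\theta^2\tanh^2)$. The supports of $X$ and $X'$ are disjoint with probability $1-O(1/n)$, so under $\bP$ the pair $(W,W')$ converges in law to two independent copies of $W_\infty$. Hence $\EE f_\theta(W)\to\bE f_\theta(W_\infty)$ in $L^2(\bP)$ for each $\theta$. Both sides are uniformly Lipschitz in $\theta\in[-\tanh B,\tanh B]$, so the convergence is uniform in $\theta$, in probability.
\ep

We fix $\epsilon_n\to0$ such that the set $\cG$ of crowds satisfying Assumption \ref{a:fixed} and $\max_i|J_i-j(U_i)|\le\epsilon_n$ has $\bP(\cG)\to1$. The function $j$ is smooth, even and positive.

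A set $\cN$ of task sizes is called {\it admissible} in the following cases. In the sparse regime, it is a fixed, finite, nonempty set of positive integers. In the dense regime, it depends on $n$, is contained in $[d/2,2d]$ and satisfies $\PP(|X|\in\cN)\to1$.

The variable $\log(1/Q_{|X|})$ is a sum of $n$ independent terms with second moments at most $C\alpha\log^2(2/\alpha)$, and $H\ge d\log(2/\alpha)$. So it has mean $H$ and variance at most $CH^2/d$. In the dense regime, it follows that for each $\epsilon>0$ the set
\begin{equation}\label{eq:typ}
\cN_\epsilon=\{k\in[d/2,2d]:\ k\le n,\ |\log(1/Q_k)-H|\le\epsilon H\}
\end{equation}
is admissible.

\begin{lemma}\label{l:dens}
(i) Given $X=x\ne0$, $W$ has a density bounded by $C\sqrt{d/|x|}$.

(ii) Let $x,x'\ne0$ and $x\ne\pm x'$. There are two indices such that, given $(X,X')=(x,x')$ and the $U_i$ of all other indices, $(W,W')$ has a density bounded by $Cd$.

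(iii) In the dense regime, let $\cN$ be admissible and let $f$ be the normal density with mean and variance $\mu$. The law of $W$ restricted to $\{|X|\in\cN\}$ has a density that converges uniformly to $f$. The law of $(W,W')$ restricted to $\{|X|,|X'|\in\cN,\ |X\cdot X'|\le d/8\}$ has a density that converges uniformly to $f\otimes f$.
\end{lemma}
\bp
Let $\Psi$ be the largest modulus of the characteristic functions of the conditional densities of the $U_i$. These densities are at least $c\pi$, so $\Psi(\xi)\le\exp(-c\min(\xi^2,1))$. They are bounded, so $\int\Psi^2\le C$ by Plancherel's theorem. Hence, for $k\ge2$ and $L\ge0$,
\begin{equation}\label{eq:four}
\int_{|\xi|\ge L}\Psi(\xi/\sqrt d)^k\,{\rm d}\xi\le\int_{|\xi|\ge L}e^{-ck\xi^2/d}\,{\rm d}\xi+C\sqrt d\,e^{-ck}.
\end{equation}
Fourier inversion with $L=0$ gives (i) for $|x|\ge2$, and the case $|x|=1$ is immediate. For (ii), choose two indices at which $x,x'$ have a nonzero $2\times2$ minor, and note that this minor is an integer.

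For (iii), consider the pair. The restricting event has probability tending to one. The means and variances of $W,W'$ tend to $\mu$ and their covariance is $O(1/n)$. By the central limit theorem, the restricted Fourier transform converges pointwise to that of $f\otimes f$.

On the restricting event there are two cases. If the supports share fewer than $d/4$ indices, each has at least $d/4$ indices of its own. Otherwise, at least $d/16$ indices have $X_iX_i'=1$ and at least $d/16$ have $X_iX_i'=-1$. So the conditional characteristic function at $(\xi,\xi')$ is bounded by $\big(\Psi(\xi_1/\sqrt d)\Psi(\xi_2/\sqrt d)\big)^{d/16}$, where $(\xi_1,\xi_2)$ is $(\xi,\xi')$ or $(\xi+\xi',\xi-\xi')$. By \eqref{eq:four}, the Fourier transform converges in $L^1$, so the density converges uniformly. The argument for $W$ alone is the same, with the bound $\Psi(\xi/\sqrt d)^{d/2}$.
\ep

For an admissible $\cN$, define a finite measure $\lambda_\cN$ on $[-B,B]$ by
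$$
\lambda_\cN(\varphi)=f_0\,\bE\varphi(U)\quad\text{(dense)},\qquad
\lambda_\cN(\varphi)=\sum_{k\in\cN}\frac{e^{-d}d^{k-1/2}}{(k-1)!}\big((\varphi\rho)*\rho^{*(k-1)}\big)(0)\quad\text{(sparse)}.
$$
Thus $\lambda_\cN(1/j)$ equals $\kappa$ or $\sum_{k\in\cN}\kappa_k$. The measure has no atom, except possibly at $0$ in the sparse regime.

The next lemma describes the close votes. They are numerous enough to obey a law of large numbers when
\begin{equation}\label{eq:coarse}
\max_{k\in\cN}Q_k=o(\delta).
\end{equation}

\begin{lemma}\label{l:ties}
Let $\cN$ be admissible, let $\delta\to0$ and fix $L>0$. Let $\cT=\{|X|\in\cN,\ |W|\le L\delta\}$, and define $\cT'$ likewise for $X'$. Fix a pair $\varphi=(\varphi_1,\varphi_2)$ of continuous, even, nonnegative functions.

There is a compactly supported finite measure $\mathsf m$ on $[0,\infty)^2$, independent of $L$ and of the sequence $\delta$, with $\int y\,{\rm d}\mathsf m(y)=\lambda_\cN(\varphi)$, such that the following holds. Let $\Theta(z,y)$ be continuous, even in $z$ and zero for $|z|\ge L$, and consider the function of the crowd
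$$
\cM=\frac1\delta\,\EE\Big[\Theta\Big(\frac W\delta,\ \frac1d\sum_iX_i^2\varphi(U_i)\Big);\ |X|\in\cN\Big].
$$
\begin{itemize}
\item[(a)] $\bE\cM\to\iint\Theta(z,y)\,{\rm d}z\,{\rm d}\mathsf m(y)$. Under \eqref{eq:coarse}, $\cM$ converges to this limit in $L^2(\bP)$.
\item[(b)] $\bP(\cT)=O(\delta)$ and $\bE\big[n^{-1/2}|\sum_iX_i\varphi_1(U_i)h_i|;\ \cT\big]=o(\delta)$.
\item[(c)] Under \eqref{eq:coarse}, $\bE\big[d^{-1}|\sum_iX_iX_i'\varphi_1(U_i)^2|;\ \cT\cap\cT'\big]=o(\delta^2)$.
\end{itemize}
\end{lemma}
\bp
Lemma \ref{l:dens}(i) gives $\bP(\cT)=O(\delta)$. The second moment $\bE\cM^2$ is $\delta^{-2}$ times the expectation of a bounded function on $\cT\cap\cT'$. By \eqref{eq:law}, $P_h(x)\le2Q_{|x|}$ when $|h\cdot x|\le1$. So under \eqref{eq:coarse},
$$
\bP(\cT,\ X'=\pm X)\le4\max_{k\in\cN}Q_k\ \bP(\cT)=o(\delta^2),
$$
and such pairs can be discarded.

{\it Sparse regime.} Claim (b) holds because the sum in it is bounded on $\cT$. By Lemma \ref{l:dens}(ii), pairs $X\ne\pm X'$ with intersecting supports contribute $O(\delta^2/n)$ to $\bP(\cT\cap\cT')$. This proves (c).

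Given disjoint supports, the nonzero variables $U_iX_i$ and $U_iX_i'$ are independent with density $\rho$. The sizes of the supports converge to independent Poisson$(d)$ variables. For both parts of (a), it is therefore enough to find the limit of $\delta^{-1}\bE[\Theta\mid|X|=k]$. As $\varphi$ is even, this quantity equals
$$
\sqrt d\int\Theta\Big(z,\frac1d\sum_{l\le k}\varphi(v_l)\Big)\prod_{l\le k}\rho(v_l)\ {\rm d}z\,{\rm d}v_2\cdots{\rm d}v_k,\qquad v_1=\sqrt d\,\delta z-v_2-\cdots-v_k .
$$
The function $\rho$ is bounded and continuous outside a finite set that does not contain $0$. By dominated convergence, we may set $\delta=0$ in the limit. Summing over $k\in\cN$ with weights $e^{-d}d^k/k!$ defines $\mathsf m$. By symmetry in $v_1,\ldots,v_k$, its first moment is $\lambda_\cN(\varphi)$.

{\it Dense regime.} Consider the averages
$$
\frac1d\sum_iX_i^2\varphi(U_i),\qquad\frac1d\sum_iX_iU_i\varphi_1(U_i),\qquad\frac1d\sum_iX_iX_i'\varphi_1(U_i)^2,\qquad\frac1d\,X\cdot X'.
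$$
They are bounded on $\cT$, and their means tend to $\bE\varphi(U),0,0,0$. Fix $\epsilon\in(0,\frac18)$ and let $\mathcal E_\epsilon$ be the event that one of them is farther than $\epsilon$ from its limit. By Bernstein's inequality, $\bP(\mathcal E_{\epsilon/2})\le Ce^{-c_\epsilon d}$.

Changing two of the $U_i$ changes the averages by $O(1/d)$. So if $\mathcal E_\epsilon$ holds for some values of these two variables, then $\mathcal E_{\epsilon/2}$ holds for all their values. By Lemma \ref{l:dens}(ii), and by the same argument with one index,
$$
\bP(\mathcal E_\epsilon\cap\cT\cap\cT',\ X'\ne\pm X)\le Cd\,\delta^2e^{-c_\epsilon d}=o(\delta^2),\qquad
\bP(\mathcal E_\epsilon\cap\cT)\le C\sqrt d\,\delta e^{-c_\epsilon d}=o(\delta).
$$
By Lemma \ref{l:dens}(iii), $\bP(\mathcal E_\epsilon^c\cap\cT\cap\cT')\le C\delta^2$, with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ gives (c). It also gives (b), because $\sqrt{nd}\ge d$. Finally, by uniform continuity, these bounds allow us to replace the second argument of $\Theta$ by $\bE\varphi(U)$ in $\bE\cM$ and $\bE\cM^2$, and to restrict the latter to $|X\cdot X'|\le d/8$. Lemma \ref{l:dens}(iii) then gives (a), with $\mathsf m$ the mass $f_0$ at the point $\bE\varphi(U)$.
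\ep

In the next two appendices we put $\Lambda=\min(\log(T/n),H)$. Then $\Lambda\to\infty$ and $cn\Lambda\le R^\star(T)\le Cn\Lambda$.

\section{Proof of Theorem \ref{th:low}}\label{app:low}

\subsection{Outline}

The main step concerns a single task.

\begin{proposition}\label{p:low}
Let $\cN$ be admissible, and let $t=t_n$ satisfy $t/n\to\infty$ and \eqref{eq:coarse}. For any sequence of algorithms,
$$
\bE\Big(\tfrac12\lambda_\cN(1/j)-r(t)/\delta^2\Big)_+\to0 .
$$
\end{proposition}

We build a vector field on the space of crowds from the decisions of the algorithm. Its divergence $Y$ with respect to the posterior law has mean zero, and we show that its variance is negligible. We then show that the loss minus $Y/2$ is bounded below by a quantity that does not depend on the algorithm.

\subsection{Intermediate results}

Fix a smooth even function $\chi:\RR\to[0,1]$ that vanishes near $\cD$. Let $\varphi_1=\chi/j$ and $\varphi_2=\chi^2/j$. Fix $L>0$ and a smooth even function $F:\RR\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-L,L]$, vanishes outside $[-L-2,L+2]$ and has $|F'|\le1$. Constants in this subsection may depend on $\chi$, $F$ and, in the sparse regime, $\cN$.

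For an answer vector $x$, write
$$
z=\frac{h\cdot x}\delta,\qquad u_i(x)=x_i\varphi_1(U_i),\qquad(y_1,y_2)=\frac1d\sum_ix_i^2\varphi(U_i).
$$
Let $\cT$ be the set of $x$ with $|x|\in\cN$ and $|z|\le L+2$. We identify it with the event $\{X\in\cT\}$ and apply Lemma \ref{l:ties} with $L+2$ in place of $L$.

Fix the first $t$ tasks and the randomness of the algorithm. The rule $g=g_t$ is then fixed and does not depend on $h$. The posterior density of $h$ is proportional to
$$
q(h)=\prod_i\pi(\sqrt d\,h_i)\prod_{s\le t}P_h(X(s)).
$$
Recalling that $U_i=\sqrt d\,h_i$, define the functions of $h$
$$
\Phi=\frac{\delta^2}d\sum_{|x|\in\cN}g(x)P_h(x)F(z)\,u(x),\qquad Y={\rm div}\,\Phi+\Phi\cdot\nabla\log q .
$$
Differentiation gives
\begin{equation}\label{eq:grad}
\partial_k\Phi_i=\frac{\delta^2}d\sum_{x\in\cT}g(x)P_h(x)\Big[\frac{F'(z)}\delta u_ix_k+F(z)u_i\psi_k(x)+F(z)\sqrt d\,x_i\varphi_1'(U_i)\indic\{i=k\}\Big],
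\end{equation}
and therefore
\begin{equation}\label{eq:Y}
Y=\delta\sum_{x\in\cT}g(x)P_h(x)\big[y_1F'(z)+F(z)Z_t(u(x))+\delta F(z)\Upsilon(x)\big],
\end{equation}
where
$$
\Upsilon(x)=\frac{u(x)\cdot\psi(x)}d+\frac1{\sqrt d}\sum_ix_i\Big(\varphi_1'+\varphi_1\frac{\pi'}\pi\Big)(U_i).
$$
The first two derivatives of $\log\pi$ are bounded on $\{\pi>0,\chi>0\}$. So $\EE\Upsilon(X)^2\le C$ by \eqref{eq:lin}, which uses only $|h_i|\le B/\sqrt d$.

\begin{lemma}\label{l:Y}
Under the hypotheses of Proposition \ref{p:low}, $\bE Y^2=o(\delta^4)$.
\end{lemma}
\bp
Let $\ell=\log q$. If $f$ is continuously differentiable in $h_k$ and vanishes when $U_k$ is near $\cD$, then $\int q\,(\partial_kf+f\partial_k\ell)\,{\rm d}h=0$. We apply this to $f=\Phi_kY$ and to $f=\sum_i\Phi_i\partial_i\Phi_k$, and sum over $k$:
\begin{align*}
0&=\int q\Big[Y^2+\sum_{i,k}\big(\Phi_i\partial_{ik}\Phi_k+\Phi_i\,\partial_i\Phi_k\,\partial_k\ell+\Phi_i\Phi_k\partial_{ik}\ell\big)\Big]{\rm d}h,\\
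0&=\int q\sum_{i,k}\big(\partial_k\Phi_i\,\partial_i\Phi_k+\Phi_i\partial_{ik}\Phi_k+\Phi_i\,\partial_i\Phi_k\,\partial_k\ell\big)\,{\rm d}h .
\end{align*}
Subtracting and averaging over the data gives the Bochner formula
$$
\bE Y^2=\bE\Big[\sum_{i,k}\partial_k\Phi_i\,\partial_i\Phi_k-\Phi^T(\nabla^2\ell)\Phi\Big].
$$
Since $\log\cosh$ is convex with second derivative at most $1$, \eqref{eq:law} gives $-\nabla^2\log P_h(x)\preceq{\rm diag}(x_i^2)$. Let $n_i=\sum_{s\le t}X_i(s)^2$, and let $\|\cdot\|$ be the Euclidean norm of a vector or of the entries of a matrix. Then
\begin{equation}\label{eq:three}
\bE Y^2\le\bE\|\nabla\Phi\|^2+(2\alpha t+Cd)\,\bE\|\Phi\|^2+\sum_i\bE\big[(n_i-2\alpha t)_+\Phi_i^2\big].
\end{equation}

Let $\varepsilon=\bE\big[d^{-1}|u(X)\cdot u(X')|;\ \cT\cap\cT'\big]$. By Lemma \ref{l:ties}(c), $\varepsilon=o(\delta^2)$. Expanding the square gives $\bE\|\Phi\|^2\le\delta^4\varepsilon/d$. As $\alpha t=d/\delta^2$, the second term of \eqref{eq:three} is at most $C\delta^2\varepsilon$.

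In the same way, the matrix formed by the first terms in \eqref{eq:grad} has mean square norm at most
$$
\frac{\delta^2}{d^2}\,\bE\big[|u(X)\cdot u(X')|\,|X\cdot X'|;\ \cT\cap\cT'\big]\le C\delta^2\varepsilon .
$$
For each $x\in\cT$, the other two terms in the bracket of \eqref{eq:grad} form a matrix of norm at most $Cd$. Their contribution to $\nabla\Phi$ has norm at most $C\delta^2\PP(\cT)$, hence mean square norm at most $C\delta^4\bP(\cT)=O(\delta^5)$.

Finally, $|\Phi_i|\le C\delta^2\alpha/d=C\delta^2/n$ and $\EE(n_i-2\alpha t)_+\le{\rm var}(n_i)/(4\alpha t)\le1$. So the last term of \eqref{eq:three} is $O(\delta^4/n)$.
\ep

\noindent{\bf Proof of Proposition \ref{p:low}.}
Let $\mathcal L=\delta\sum_{x\in\cT}P_h(x)(|z|-g(x)z)$. By \eqref{eq:regret}, $r(t)\ge(\frac12-o(1))\,\EE\mathcal L$. By \eqref{eq:Y} and $|g|=1$,
$$
\mathcal L-Y\ge\delta\sum_{x\in\cT}P_h(x)\Big[|z|-\big|z+y_1F'(z)+F(z)Z_t(u(x))\big|-\delta|\Upsilon(x)|\Big].
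$$
The right-hand side does not involve the algorithm. Take the expectation over the tasks for a crowd in $\cG$. By Lemma \ref{l:score}(ii) and the definition of $\cG$, replacing $Z_t(u(x))$ by $\sqrt{y_2}\,\eta$ changes the expectation of the bracket by at most $o(1)+C|u(x)\cdot h|/\sqrt n$, uniformly over $x\in\cT$. Let $\cM$ be as in Lemma \ref{l:ties} for
$$
\Theta(z,y)=|z|-\EE\big|z+y_1F'(z)+F(z)\sqrt{y_2}\,\eta\big| .
$$
We obtain, on $\cG$,
$$
\frac{\EE\mathcal L}{\delta^2}\ge\cM-\frac{\EE|Y|}{\delta^2}-\EE\big[|\Upsilon(X)|;\cT\big]-\frac1\delta\,\EE\Big[o(1)+\frac{C|u(X)\cdot h|}{\sqrt n};\ \cT\Big].
$$
The last three terms tend to zero in $L^1(\bP)$, by Lemma \ref{l:Y}, the Cauchy--Schwarz inequality and Lemma \ref{l:ties}(b). By Lemma \ref{l:ties}(a), $\cM\to\iint\Theta\,{\rm d}z\,{\rm d}\mathsf m$ in probability.

It remains to evaluate this integral. Take $L$ so large that $y_1\le L/2$ on the support of $\mathsf m$. Then $|z+y_1F'(z)|=|z|-y_1|F'(z)|\ge|z|/2$. The identity $\EE|w+\sigma\eta|=|w|+2\EE(\sigma\eta-|w|)_+$ gives
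$$
\Theta(z,y)\ge y_1|F'(z)|-2\EE(\sqrt{y_2}\,\eta-|z|)_+-2\EE(\sqrt{y_2}\,\eta-|z|/2)_+\indic\{|z|>L\}.
$$
The integrals in $z$ of the first two terms are $2y_1$ and $y_2$. That of the third tends to zero as $L\to\infty$, uniformly on the support of $\mathsf m$. Up to an error that vanishes as $L\to\infty$, the double integral is thus at least
$$
\lambda_\cN(2\varphi_1-\varphi_2)\ge\lambda_\cN(\chi/j).
$$
Since $\lambda_\cN$ gives no mass to $\cD\cup(-\cD)$, we can choose $\chi$ to make this arbitrarily close to $\lambda_\cN(1/j)$. Hence, for each $\epsilon>0$, $r(t)/\delta^2\ge\frac12\lambda_\cN(1/j)-\epsilon$ with probability tending to one. As $r(t)\ge0$, the proposition follows.
\ep

\subsection{Proof}

Proposition \ref{p:low} holds along every sequence $t_n$ that satisfies its hypotheses. It therefore holds uniformly over each of the following ranges of $t$.

In the dense regime, fix $\epsilon\in(0,\frac12)$, take $\cN(t)=\cN_\epsilon$ from \eqref{eq:typ}, and let
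$$
n\sqrt\Lambda\le t<\min\big(T,\ ne^{2(1-2\epsilon)H}\big).
$$
Then $Q_k/\delta\le e^{-\epsilon H}$ for $k\in\cN(t)$.

In the sparse regime, fix an integer $\bar k$ and take $\cN(t)=\{1\le k\le\bar k:\ t\le n^{2k+1}/\log n\}$. Let $t$ range over the integers of $[n\sqrt\Lambda,T)$ for which this set is nonempty. There are finitely many possible sets, and $Q_k/\delta=O(1/\sqrt{\log n})$ on each.

In both cases $\sum_t\delta_t^2=O(n\Lambda)$ over the range. Let $\underline R=\frac12\sum_t\delta_t^2\lambda_{\cN(t)}(1/j)$. Since all the $r(t)$ are nonnegative,
$$
\bE\big(\underline R-R(T)\big)_+\le\sum_t\delta_t^2\,\bE\Big(\tfrac12\lambda_{\cN(t)}(1/j)-r(t)/\delta_t^2\Big)_+=o(n\Lambda).
$$
Summing the harmonic series, $\underline R$ equals, up to $o(n\Lambda)$,
$$
\frac{\kappa n}2\min\Big(\log\frac Tn,\,2(1-2\epsilon)H\Big)\qquad\text{or}\qquad\frac n2\sum_{k\le\bar k}\kappa_k\min\Big(\log\frac Tn,\,2k\log n\Big).
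$$
Letting $\epsilon\to0$ or $\bar k\to\infty$ gives
\begin{equation}\label{eq:low}
\bE\big(R^\star(T)-R(T)\big)_+=o\big(R^\star(T)\big).
\end{equation}
The theorem follows by Markov's inequality.

\section{Proof of Theorem \ref{th:up}}\label{app:up}

We first remove the crowds that have an exceptionally close vote. Let $\tau_k=Q_k/(\sqrt d\log n)$. For fixed $x\ne0$, the density of $h\cdot x$ is at most $C\sqrt d$. Since $\sum_xQ_{|x|}=1$, the union bound gives
$$
\bP\big(|h\cdot x|<\tau_{|x|}\text{ for some }x\ne0\big)\le C/\log n .
$$
Let $\cG'$ be the set of crowds of $\cG$ outside this event, so that $\bP(\cG')\to1$. We shall prove that
\begin{equation}\label{eq:up}
\bE[R(T);\cG']\le(1+o(1))R^\star(T).
\end{equation}
With \eqref{eq:low}, this gives $\bE\big[|R(T)-R^\star(T)|;\cG'\big]=o(R^\star(T))$, and hence the theorem.

The times $t<n\sqrt\Lambda$ and the terms $C\delta^4$ in \eqref{eq:rt} contribute $o(n\Lambda)$. It remains to sum the last term of \eqref{eq:rt} over $n\sqrt\Lambda\le t<T$. We consider only the sizes $k\ge1$ with $Q_k>0$. By \eqref{eq:tail} and Lemma \ref{l:dens}(i), for all $\tau>0$,
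\begin{equation}\label{eq:piece}
\bE\big[|W|\Pi_t(X);\ \cG,\ |X|=k,\ \tau\le|W|\le1\big]\le Cw_k\,\delta^2\min(1,\delta^2/\tau^2),
\end{equation}
where $w_k=\PP(|X|=k)(1+k/d)^4\sqrt{d/k}$. The variable $\nu(X)^4\sqrt{d/|X|}\,\indic\{X\ne0\}$ has bounded moments, because $|X|$ is binomial with mean $d$. In particular $\sum_kw_k\le C$.

Let $T_k=\min(T,n/\tau_k^2)$. Then $\log(T_k/n)\le\Lambda(1+2H^{-1}\log(1/\tau_k))$. We have $\log(\sqrt d\log n)=o(H)$, so $H^{-1}\log(1/\tau_{|X|})$ is bounded in $L^2$ by the variance bound preceding \eqref{eq:typ}. By H\"older's inequality, for any set $\mathcal A$ of positive sizes,
\begin{equation}\label{eq:holder}
\sum_{k\in\mathcal A}w_k\sum_{n\le t\le T_k}\delta_t^2\le Cn\Lambda\,\PP(|X|\in\mathcal A)^{1/4}.
\end{equation}

Fix $L\ge1$. Take $\cN=\cN_\epsilon$ in the dense regime and $\cN=\{1,\ldots,\bar k\}$ in the sparse regime. Three parts of the sum are small, with constants that do not depend on $L$, $\epsilon$ or $\bar k$:
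\begin{enumerate}
\item {\bf Late times, $t>n/\tau_k^2$.} On $\cG'$ we may take $\tau=\tau_k$ in \eqref{eq:piece}. The total is at most $C\sum_kw_k\sum_{t>n/\tau_k^2}n^2/(t\tau_k)^2\le Cn$.
\item {\bf Unusual sizes, $k\notin\cN$ and $t\le T_k$.} By \eqref{eq:piece} and \eqref{eq:holder}, the total is at most $Cn\Lambda\,\PP(|X|\notin\cN\cup\{0\})^{1/4}$.
\item {\bf Wide margins, $|W|>L\delta$ and $t\le T_k$.} By \eqref{eq:piece} with $\tau=L\delta$ and \eqref{eq:holder}, the total is at most $Cn\Lambda/L^2$.
\end{enumerate}

In the remaining part, $|x|\in\cN$, $|h\cdot x|\le L\delta$ and $n\sqrt\Lambda\le t\le T_{|x|}$. The following estimates are uniform over such $x$ and $t$ and over crowds in $\cG$. The right-hand side of \eqref{eq:acc2} tends to zero, by its first bound in the dense regime and by its second in the sparse regime. For $u_i=x_i/J_i$, Lemma \ref{l:score}(i) gives $u\cdot h=h\cdot x/K_0+O(\nu(x)/\sqrt d)=O(1)$. By Lemma \ref{l:score}(ii), $\Delta_t(x)/\delta$ is therefore asymptotically centered normal with variance
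$$
y_1=\frac1d\sum_i\frac{x_i^2}{j(U_i)},
$$
which is bounded away from zero and infinity. Hence $\Pi_t(x)\le\PP(\sqrt{y_1}\,\eta\ge|h\cdot x|/\delta)+o(1)$.

Apply Lemma \ref{l:ties}(a) with $\varphi_1=\varphi_2=1/j$ and $\Theta(z,y)=F(z)|z|\,\PP(\sqrt{y_1}\,\eta\ge|z|)$, where $F$ is as in Appendix \ref{app:low}. Only convergence of the mean is used, so \eqref{eq:coarse} is not needed. Since $\int\Theta(z,y)\,{\rm d}z\le y_1/2$, we get
\begin{equation}\label{eq:main}
\bE\big[|W|\Pi_t(X);\ \cG,\ |X|\in\cN,\ |W|\le L\delta\big]\le\frac nt\Big(\frac12\lambda_\cN(1/j)+o(1)\Big),
\end{equation}
uniformly over $t\ge n\sqrt\Lambda$.

In the dense regime, $T_k\le\min(T,ne^{2(1+2\epsilon)H})$ for $k\in\cN_\epsilon$ and large $n$. So the sum of \eqref{eq:main} over the remaining times is at most $(1+2\epsilon+o(1))R^\star(T)$. In the sparse regime, we use \eqref{eq:main} for each singleton $\{k\}\subset\cN$ and sum over $t\le T_k$. Since $\log(1/\tau_k)\sim k\log n$, the total is at most $(1+o(1))R^\star(T)$. Letting $n\to\infty$, and then $L\to\infty$ and $\epsilon\to0$ or $\bar k\to\infty$, proves \eqref{eq:up}.

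\section{Proof of Theorem \ref{th:truth}}\label{app:truth}

The truth of the current task is still hidden when the decision is made. So \eqref{eq:regret} and Lemmas \ref{l:dens} and \ref{l:ties} are unchanged. A past task now has score $\psi^\circ_i=GX_i-\theta_iX_i^2$. Its coordinates are independent with variances $\alpha J_i^\circ$, where $J_i^\circ=1-\theta_i^2$. Define $Z_t$ with $\psi^\circ$, and replace $J_i$ by $J_i^\circ$. Lemma \ref{l:score}(ii) holds with the same moment bounds and no off-diagonal terms. Lemma \ref{l:J} is immediate for the new function $j$.

For the upper bound, $N_i=(\alpha t)^{-1}\sum_s\psi_i^\circ(s)$ and $D_i=(\alpha t)^{-1}\sum_sX_i(s)^2$. By \eqref{eq:ros}, $\|N_i\|_8+\|D_i-1\|_8\le C\delta/\sqrt d$. As in Appendix \ref{app:acc},
$$
\hat h_i-h_i=N_i/J_i^\circ+O\big(N_i^2+(D_i-1)^2\big).
$$
Thus $\|\Delta_t(x)-\delta Z_t(u)\|_4\le C\nu(x)\delta^2$, and Theorem \ref{th:acc} holds with $\Omega_t$ the sure event. Since $J_i^\circ=1+O(1/d)$, Appendix \ref{app:up} applies with $K_0$ replaced by $1$.

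For the lower bound, use in $q$ the likelihood of the pairs $(G(s),X(s))$. The score of $P_h$ is kept in \eqref{eq:grad} and in $\Upsilon$, where it concerns the current task. The past likelihood enters Appendix \ref{app:low} in only two ways: through $Z_t$, and through the bound on its Hessian. The negative Hessian of the log-likelihood of a pair is ${\rm diag}((1-\theta_i^2)X_i^2)\preceq{\rm diag}(X_i^2)$. So \eqref{eq:three} holds, and the rest of the proof is unchanged.

\end{document}
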